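\documentclass[11pt,a4paper]{article}
\usepackage[hmargin=1.15in,vmargin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{prp}{Proposition}[section]
\newtheorem{Ass}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\hh}{\mathrm{h}}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\adj}{adj}

\title{Hidden Resonances in Leader-Follower Linear-Quadratic Stochastic Graphon Games:\\ Convergence and Collapse of the Exact Stackelberg Value}
\author{Claude}
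\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether the leader's value in a linear-quadratic stochastic graphon game is the limit of its values on finite networks, when the followers play exact decentralized Nash equilibria and the leader's control weight is indefinite. We consider models in which the aggregates enter only through the costs, the leader's state weights are nonnegative, and the leader's limiting problem is uniformly convex. The followers' Riccati equation may blow up along eigenfunctions of the graphon that are orthogonal to the constants, without affecting the solvability of the limiting game. Under nondegeneracy conditions, we attach an explicit threshold to each such hidden resonance. On one side of all thresholds, the finite values converge to the graphon value. On the other side of any one of them, the finite values are eventually $-\infty$. In an example with additive follower noise, adding one edge turns convergence into collapse. When the resonant mode enters the followers' diffusion, the threshold lies at the scale $N^{-1/2}$ of sampling fluctuations. For networks sampled from a graphon of constant degree, with uniform leader weights, we compute the limiting probability of collapse, which can lie strictly between $0$ and $1$.
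\end{abstract}

\tableofcontents

\section{Introduction}

{\it Mean-field games} (MFGs), due to Lasry and Lions \cite{LL} and Huang et al.\ \cite{HMC}, describe large populations of exchangeable players. Graphons \cite{Lovasz} extend this description to dense networks. Static graphon games were developed by Parise and Ozdaglar \cite{PO}, and dynamic ones by Caines and Huang \cite{CH}. In the {\it linear-quadratic} (LQ) case, the equilibrium equations split along the eigenfunctions of the graphon. Aurell et al.\ \cite{ACL}, Gao et al.\ \cite{GCH} and Xu et al.\ \cite{XGHG} used Riccati equations associated with this splitting, under conditions that keep their solutions finite.

A Stackelberg game adds a leader who commits to a control before the followers respond. Yong \cite{Yong02} treated the stochastic LQ case. For many followers, Moon and Ba\c{s}ar \cite{MB} and Bensoussan et al.\ \cite{BHWY} derived approximate equilibria from the mean-field solution. The passage to the limit was also studied by Herty et al.\ \cite{HST} and Djete \cite{Djete}, and Cong et al.\ \cite{CSW} treated populations of arbitrary size. Chen and Shi \cite{CS1,CS2} introduced leader-follower stochastic graphon games. In \cite{CS2} the control weights may be indefinite. As in Chen et al.\ \cite{CLZ}, the problem can then remain convex because a control that earns a reward also creates costly noise.

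The finite-player theorem of \cite{CS2} evaluates the leader's controls against one prescribed approximate response, computed from the graphon. It leaves open the following question.
\begin{quote}
\it If the followers play an exact Nash equilibrium on their actual network, does the leader's optimal cost converge to the graphon value?
\end{quote}
The question is delicate because the leader acts on all followers in the same way. An eigenfunction $e$ with $\int e=0$ is never excited by the leader, so its Riccati equation may blow up without affecting the solvability of the limiting game. We call this a {\it hidden resonance}. On a nearby finite network, the eigenfunction usually has a small nonzero mean. The followers' response to news arriving at date $s$ then has a pole in $s$ with a small residue. By choosing a date near the pole, the leader can select the size of this response, and can use it to offset the noise on which convexity depended.

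The main results are as follows. They concern the matrix-valued model of \cite{CS2} with aggregates entering only through the costs, nonnegative state weights for the leader, and a uniformly convex limiting problem. The resonances are assumed hidden and nondegenerate (Assumption \ref{A:res}), and the networks converge in cut norm.

(1) To each resonance we attach two numbers determined by the limiting game: the profit $\chi$ that the leader can draw from it, and a coefficient $\nu\ge0$ that measures the follower noise it generates. Let $e^N$ be the corresponding eigenfunction of the network and $w_N$ the leader's weights. If $\langle\one,e^N\rangle\neq0$, the outcome is decided by comparing
\[
\frac{\nu}{N\langle w_N,e^N\rangle^2}\qquad\text{with}\qquad\chi .
\]
If the left side stays above $\chi$ by a fixed margin for every resonance, then the values and the nearly optimal controls converge. If it stays below $\chi$ by a fixed margin for one resonance, and either $\nu>0$ or the follower noise is additive, then the value is $-\infty$ for all large $N$ (Theorem \ref{T:main}).

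(2) For networks sampled from a graphon of constant degree, with uniform weights and $\nu>0$, the value converges in law to a variable that equals either $-\infty$ or the graphon value. The probability of $-\infty$ is an explicit Gaussian probability (Theorem \ref{T:random}).

(3) In a scalar example with additive follower noise, the values converge on the complete bipartite graphs $K_{n,n}$, and are eventually $-\infty$ once a single edge is added. With controlled follower noise, the transition occurs when the sizes of the two sides differ by $\sqrt{2N/3}$ (Section \ref{S:ex}).

The closest earlier instability result that we know is that of Guo et al.\ \cite{GHZ}. They show that the leader's worst-case value in a finite-state, discrete-time Stackelberg MFG can jump under perturbations of the model. Here the followers' equilibrium is unique whenever it exists, the limiting problem is uniformly convex, and the transition is located. Our results do not contradict \cite[Theorem 5.1]{CS2}, which uses a different response.

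Several of our tools have earlier sources. Determinant conditions for linear {\it forward-backward stochastic differential equations} (FBSDEs) are due to Yong \cite{Yong99}. Optimizing the response to each innovation is classical in policy design \cite{Whiteman}, where second-order conditions that exclude gains from randomization also appear \cite{BW}. The iteration in Theorem \ref{T:limit} follows Kleinman \cite{Kleinman} and Sun et al.\ \cite{SLY}. Eigenvalues whose eigenvectors are orthogonal to the constants are the non-main eigenvalues of graph theory \cite{Rowlinson}. A weakly coupled mode with a narrow effect of order one is known in physics as a Fano resonance \cite{Fano}.

Section \ref{S:pre} collects preliminaries, and Section \ref{S:form} formulates the games. Section \ref{S:lim} solves the limiting problem in the presence of hidden resonances. Section \ref{S:main} states and proves the main theorem. Sections \ref{S:spec} and \ref{S:ex} treat special cases and an example, and Section \ref{S:con} concludes.

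\section{Preliminaries}\label{S:pre}

We write $|x|_Q^2=x^\top Qx$ for any symmetric matrix $Q$, and $Q\gg0$ for uniform positive definiteness. The symbol $\|\cdot\|$ denotes an $L^2$ norm or an operator norm. The constant $K$ may change from line to line and never depends on $N$.

\subsection{Graphon operators}

Let $I=[0,1]$, let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(I)$, and let $\one$ be the constant function. A graphon is a symmetric measurable map $G:I^2\to[0,1]$. It defines a compact self-adjoint operator with $\spec G\subset[-1,1]$, which acts componentwise on vector-valued functions. For graphons, convergence in operator norm is equivalent to convergence in cut norm \cite{Janson}.

\begin{lem}\label{L:pert}
Let $\|G_N-G\|\to0$.

(1) Every neighborhood of $\spec G$ contains $\spec G_N$ for large $N$. If $\lambda\ne0$ is a simple eigenvalue of $G$ with unit eigenfunction $e$, then $G_N$ has exactly one eigenvalue $\lambda^N$ near $\lambda$. It is simple, $\lambda^N\to\lambda$, and a suitably signed unit eigenfunction $e^N$ converges to $e$.

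(2) $\|f(G_N)-f(G)\|\to0$ uniformly over any bounded equicontinuous family of functions $f$ on $[-1,1]$.
\end{lem}

\begin{proof}
Part (1) is standard perturbation theory \cite{Kato}. Part (2) is clear for a polynomial, and follows in general from the Weierstrass and Arzel\`a-Ascoli theorems.
\end{proof}

\subsection{Innovations and quadratic forms}

Let $W$ be a one-dimensional Brownian motion with completed filtration $\mathbb F=(\mathcal F_t)$. By martingale representation, every $Y\in L^2_{\mathbb F}(0,T)$ with values in a separable Hilbert space can be written uniquely as
\begin{equation}\label{innov}
Y_t=\E Y_t+\int_0^t\partial_sY_t\,\dd W_s .
\end{equation}
The {\it innovation} $\partial_sY$ is an $\mathcal F_s$-measurable element of $L^2(s,T)$. For bounded deterministic $Q$, It\^o's isometry gives
\begin{equation}\label{iso}
\E\int_0^T|Y_t|_{Q}^2\dd t=\int_0^T|\E Y_t|^2_{Q}\dd t+\E\int_0^T\!\!\int_s^T|\partial_sY_t|_{Q}^2\,\dd t\,\dd s .
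\end{equation}
The analogous formulas hold for terminal values.

For a pair $v=(\xi,a)$ consisting of a vector and an $L^2$ function of time, set
\[
\|v\|^2=|\xi|^2+\|a\|^2,\qquad \|v\|_1=|\xi|+\|a\|_{L^1}.
\]
We call a quadratic form {\it $L^1$-bounded} if its bilinear form is bounded by $K\|v\|_1\|v'\|_1$.

\begin{lem}\label{L:form}
Let $F(\xi,a)=\int_s^T|a|^2_{\tilde R}\dd t+k(\xi,a)$, where $\tilde R$ is bounded and $k$ is $L^1$-bounded. Assume that $F(0,a)\ge\delta\|a\|^2$ with $\delta>0$. Then $\tilde R\ge\delta$ a.e., and $F(\xi,\cdot)$ has a unique minimizer $L\xi$, linear in $\xi$. Moreover,
\[
F(\xi,a)\ge F(\xi,L\xi)+\delta\|a-L\xi\|^2,\qquad\|L\xi\|_\infty\le K|\xi|,
\]
where $K$ depends only on $\delta$, $T$ and the bound of $k$.
\end{lem}

\begin{proof}
If $\|a\|=1$ and the support of $a$ shrinks to a Lebesgue point of $\tilde R$, then $k(0,a)\to0$. Hence $\tilde R\ge\delta$. The minimizer and the first inequality come from coercivity. The Euler equation reads $\int a^\top\tilde RL\xi\,\dd t=-k\big((\xi,L\xi),(0,a)\big)$ for all $a$. Taking $a=L\xi$ gives $\|L\xi\|\le K|\xi|$. The right side is then at most $K|\xi|\|a\|_{L^1}$, so $\|\tilde RL\xi\|_\infty\le K|\xi|$.
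\end{proof}

\section{Problem formulation}\label{S:form}

\subsection{The finite-player game}

Let $W,W^1,\dots,W^N$ be independent one-dimensional Brownian motions. The leader chooses $\alpha\in\cU=L^2_{\mathbb F}(0,T;\R^{m_2})$. Follower $i$ chooses a square-integrable $\R^{m_1}$-valued process $\alpha^i$ adapted to $(W,W^i)$. These are the decentralized strategies of \cite[Definition 5.1]{CS2}. The states $X\in\R^{n_2}$ and $X^i\in\R^{n_1}$ start from deterministic points and satisfy
\begin{equation}\label{state}
\begin{cases}
\dd X_t=(AX_t+B\alpha_t+b)\dd t+\xi_t\,\dd W_t,\qquad \xi_t:=CX_t+D\alpha_t+\sigma,\\
\dd X^i_t=\big(A^fX^i_t+B^f\alpha^i_t+b^f(X_t,\alpha_t)\big)\dd t
+\big(C^fX^i_t+D^f\alpha^i_t+\sigma^f(X_t,\alpha_t)\big)\dd W^i_t,
\end{cases}
\end{equation}
where $b^f,\sigma^f$ are affine maps. All coefficients are deterministic and continuous in $t$. We call the follower noise {\it additive} if $C^f=0$ and $D^f=0$.

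The network is a symmetric matrix $(G_N^{ik})$ with entries in $[0,1]$ and zero diagonal, and the leader has weights $w_N^i$. Set
\[
\upsilon^i=\frac1N\sum_kG_N^{ik}X^k,\qquad \upsilon^0=\frac1N\sum_kw_N^kX^k .
\]
Follower $i$ minimizes
\[
\E\Big[\int_0^T\big\{|X^i-h^1\upsilon^i-h^2X|^2_{Q^f}+|\alpha^i-h^3\alpha|^2_{R^f}\big\}\dd t+|X_T^i-g^1\upsilon_T^i-g^2X_T|^2_{S^f}\Big].
\]
The leader minimizes $\E\,\cC_0(X,\upsilon^0,\alpha)$, where
\[
\cC_s(x,M,a)=\int_s^T\big\{|x-hM|_Q^2+|a|_R^2\big\}\dd t+|x_T-gM_T|_S^2 .
\]
This is the model of \cite{CS2} without aggregates in the dynamics. We identify the network, the weights and the followers' initial states with step functions $G_N,w_N,x_N^f$ on the uniform partition of $I$.

\begin{dfn}
Let $\cD_N$ be the set of $\alpha\in\cU$ for which the followers have a Nash equilibrium. The exact Stackelberg value $V_N$ is the infimum of the leader's cost over $\alpha\in\cD_N$ and the corresponding equilibria.
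\end{dfn}

Under our assumptions the equilibrium will be unique for large $N$, so no selection is involved.

\begin{Ass}[Weights]\label{A:w}
We have $Q\ge0$ and $S\ge0$. The Riccati equation
\[
\dot P+PA^f+A^{f\top}P+C^{f\top}PC^f+Q^f-\hat S^\top\hat R^{-1}\hat S=0,\qquad P_T=S^f,
\]
where $\hat R=R^f+D^{f\top}PD^f$ and $\hat S=B^{f\top}P+D^{f\top}PC^f$, has a solution on $[0,T]$ with $\hat R\gg0$.
\end{Ass}

No sign is imposed on $R$ or $R^f$.

\subsection{The consistency system and the limiting problem}

With $\hat k(x,\alpha)=\hat R^{-1}(D^{f\top}P\sigma^f(x,\alpha)-R^fh^3\alpha)$, set
\[
\begin{cases}
\hat A=A^f-B^f\hat R^{-1}\hat S,\quad \hat B=-B^f\hat R^{-1}B^{f\top},\quad \hat b=b^f-B^f\hat k,\\
\hat C=C^f-D^f\hat R^{-1}\hat S,\quad \hat D=-D^f\hat R^{-1}B^{f\top},\quad \hat\sigma=\sigma^f-D^f\hat k,\\
\hat g=Q^fh^2x-Pb^f-C^{f\top}P\sigma^f+\hat S^\top\hat k .
\end{cases}
\]
For a graphon $G$ and $x^f\in L^2(I;\R^{n_1})$, the consistency system is the FBSDE
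\begin{equation}\label{cons}
\begin{cases}
\dd m_t=\big(\hat Am_t+\hat B\varphi_t+\hat b(X_t,\alpha_t)\one\big)\dd t,\\
\dd\varphi_t=\big(-\hat A^\top\varphi_t+Q^fh^1Gm_t+\hat g(X_t,\alpha_t)\one\big)\dd t+\zeta_t\dd W_t,\\
m_0=x^f,\quad\varphi_T=-S^f(g^1Gm_T+g^2X_T\one),
\end{cases}
\end{equation}
for square-integrable $\mathbb F$-adapted processes with values in $L^2(I;\R^{n_1})$. Let $\Theta\ge0$ solve
\[
\dot\Theta+\hat A^\top\Theta+\Theta\hat A+\hat C^\top\Theta\hat C+h^\top Qh=0,\qquad\Theta_T=g^\top Sg .
\]

\begin{prp}[Exact reduction]\label{P:red}
Let Assumption \ref{A:w} hold, and fix $\alpha\in\cU$. The followers' Nash equilibria correspond one-to-one to the solutions of \eqref{cons} with data $(G_N,x_N^f)$. The leader's cost at an equilibrium is
\begin{equation}\label{JN}
J^N(\alpha)=\E\,\cC_0(X,\langle w_N,m\rangle,\alpha)+\frac1N\E\int_0^T\!\!\int_Iw_N^2\,\big|\hat Cm+\hat D\varphi+\hat\sigma(X,\alpha)\big|_\Theta^2\,\dd u\,\dd t .
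\end{equation}
\end{prp}

\begin{proof}
For any profile, put $m^i_t=\E[X^i_t|\mathcal F_T]$ and $\tilde X^i=X^i-m^i$. The process $m^i$ is $\mathbb F$-adapted, and the $\tilde X^i$ are centered and independent given $\mathcal F_T$. Since $G_N^{ii}=0$, replacing $\upsilon^i$ by $(G_Nm)^i$ changes the cost of follower $i$ by an amount that does not depend on $\alpha^i$. The process $(G_Nm)^i$ does not depend on $\alpha^i$ either.

Let $\varphi^i$ solve the backward equation in \eqref{cons} with this aggregate. It\^o's formula for $|X^i|_P^2+2\varphi^{i\top}X^i$ shows that the cost of follower $i$ is a constant plus
\[
\E\int_0^T\big|\alpha^i+\hat R^{-1}(\hat SX^i+B^{f\top}\varphi^i)+\hat k(X,\alpha)\big|^2_{\hat R}\,\dd t .
\]
So the unique best response is the feedback that annihilates this term. At an equilibrium, conditioning the resulting state equation on $\mathcal F_T$ gives the forward equation in \eqref{cons}. Conversely, any solution of \eqref{cons} is a step function, because its component orthogonal to the step functions solves a decoupled homogeneous system. The feedbacks built from it have conditional means $m^i$, and therefore form an equilibrium.

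At an equilibrium, $\dd\tilde X^i=\hat A\tilde X^i\dd t+(\hat C\tilde X^i+\bar\sigma^i)\dd W^i$, where $\bar\sigma^i=\hat Cm^i+\hat D\varphi^i+\hat\sigma$ is $\mathbb F$-adapted. It\^o's formula for $|\tilde X^i|^2_\Theta$ gives $\E\,\cC_0(0,\tilde X^i,0)=\E\int_0^T|\bar\sigma^i|_\Theta^2\dd t$. Conditional independence now yields \eqref{JN}.
\end{proof}

The limiting problem is given by a graphon $G$, a bounded weight $w$ and initial states $x^f$. Its followers are described by \eqref{cons}, which is written in \cite[Section 4.1]{CS2} in terms of $Gm$. Its cost and value are
\[
J(\alpha)=\E\,\cC_0(X,\langle w,m\rangle,\alpha),\qquad V=\inf_{\alpha\in\cU}J(\alpha).
\]
We do not require $w$ to be an eigenfunction of $G$.

The data are called {\it homogeneous} if the initial states, $b$, $\sigma$ and the constant terms of $b^f,\sigma^f$ vanish. A superscript $\hh$ refers to such data. Thus $J^\hh$ is the quadratic part of $J$, and $\hat b^\hh$ is the linear part of $\hat b$.

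\section{Solution of the limiting problem}\label{S:lim}

\subsection{The followers' problem}

For $s\in[0,T]$ and $v=(\xi,a)\in\R^{n_2}\times L^2(s,T;\R^{m_2})$, consider the deterministic problem
\begin{equation}\label{bvp}
\begin{cases}
\dot x=Ax+Ba,& x_s=\xi,\\
\dot m=\hat Am+\hat B\varphi+\hat b^\hh(x,a)\one,& m_s=0,\\
\dot\varphi=-\hat A^\top\varphi+Q^fh^1Gm+\hat g^\hh(x,a)\one,\quad&\varphi_T=-S^f(g^1Gm_T+g^2x_T\one).
\end{cases}
\end{equation}
To compare different dates $s$, we take $a\in L^2(0,T)$ and ignore its values before $s$. For $\lambda\in\R$, let $Y_\lambda=(U_\lambda;\Phi_\lambda)$ be the $2n_1\times n_1$ matrix solution on $[0,T]$ of
\[
\dot U=\hat AU+\hat B\Phi,\quad\dot\Phi=-\hat A^\top\Phi+\lambda Q^fh^1U,\quad U(T)=\mathrm{Id},\quad\Phi(T)=-\lambda S^fg^1,
\]
and put $\Delta(s,\lambda)=\det U_\lambda(s)$.

Replace $(G,\one)$ in \eqref{bvp} by the numbers $(\lambda,1)$. Let $y^p=(m^p,\varphi^p)$ solve this problem with the condition $m^p_T=0$ in place of $m_s=0$. If $\Delta(s,\lambda)\ne0$, the unique solution $(m,\varphi)$ with $m_s=0$ is
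\begin{equation}\label{mode}
\cY_{s,\lambda}v=y^p-Y_\lambda\,\frac{\adj U_\lambda(s)}{\Delta(s,\lambda)}\,m^p_s .
\end{equation}

\begin{dfn}
A resonance of $G$ is a pair $(s,\lambda)\in[0,T]\times\spec G$ with $\Delta(s,\lambda)=0$.
\end{dfn}

Resonances are the poles of $\Phi_\lambda U_\lambda^{-1}$, which solves the nonsymmetric Riccati equation of the mode $\lambda$. Since $\Delta(\cdot,0)$ has no zero, only finitely many eigenvalues are resonant, and they are nonzero.

\begin{Ass}[Nondegenerate hidden resonances]\label{A:res}
The resonances $(s_j,\lambda_j)$ of $G$ satisfy the following conditions.

(1) The dates $s_j$ are distinct and lie in $(0,T)$, we have $\frac{\partial\Delta}{\partial s}(s_j,\lambda_j)\ne0$, and $\lambda_j$ is a simple eigenvalue.

(2) The unit eigenfunction $e_j$ of $\lambda_j$ satisfies $\langle\one,e_j\rangle=0$.

(3) Problem \eqref{bvp} with $s=s_j$, and with $(\lambda_j,1)$ in place of $(G,\one)$, is unsolvable for some $v=(D_{s_j}\theta,a)$, $\theta\in\R^{m_2}$.
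\end{Ass}

By (1), there are finitely many resonances. If $G$ has constant degree $d$, then (2) holds whenever $\lambda_j\ne d$. Condition (3) says that the leader could excite the mode if it were not hidden.

By (1) and Jacobi's formula, $\adj U_{\lambda_j}(s_j)$ has rank one. Write it as $r_jl_j^\top$, and set
\begin{equation}\label{psi}
\psi_j=(f_j,\phi_j):=Y_{\lambda_j}r_j,\qquad\ell_j(v):=-l_j^\top m^p_{s_j},
\end{equation}
where $m^p$ is computed at $(s_j,\lambda_j)$. Thus $\psi_j$ is a nonzero solution of the unforced problem on $[s_j,T]$. The range of $U_{\lambda_j}(s_j)$ is $l_j^\perp$, so (3) means that $\ell_j(D_{s_j}\theta,a)$ is not identically zero.

For a control $\alpha$, write
\[
\bar a=\E\alpha,\qquad a_s=\partial_s\alpha,\qquad v_s=(\xi_s,a_s),
\]
with $\xi_s$ as in \eqref{state}. Standard estimates give $\E\int_0^T\|v_s\|^2\dd s\le K(1+\|\alpha\|^2)$.

\begin{prp}\label{P:fol}
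Let Assumption \ref{A:w} hold, and let $G$ be any graphon with finitely many resonances, none at date $0$. If $s$ is not a resonance date, the unique solution $(m,\varphi)$ of \eqref{bvp} is
\begin{equation}\label{ys}
y_s[v]=\sum_{(\lambda,e)}\langle\one,e\rangle\,e\,\cY_{s,\lambda}v,
\end{equation}
where the sum runs over an orthonormal eigenbasis. System \eqref{cons} has at most one solution. It has one if and only if $\E\int_0^T\|y_s[v_s]\|_\infty^2\dd s<\infty$, and then $\partial_s(m,\varphi)=y_s[v_s]$. Under Assumption \ref{A:res}, this holds for every $\alpha\in\cU$.
\end{prp}

\begin{proof}
For such $s$, the function $\Delta(s,\cdot)$ is bounded away from zero on $\spec G$, and \eqref{ys} follows from \eqref{mode}.

Insert \eqref{innov} into \eqref{state} and \eqref{cons}, and use the stochastic Fubini theorem. The means solve an inhomogeneous version of \eqref{bvp} on $[0,T]$. This problem is uniquely solvable because $0$ is not a resonance date. For a.e.\ $(s,\omega)$, the innovation $\partial_s(X,m,\varphi)$ solves \eqref{bvp} with $v=v_s$, and $\partial_s\varphi_s=\zeta_s$. This proves uniqueness. Integrating forward from $s$ gives $\|y_s[v_s]\|_\infty\le K(|\zeta_s|+\|v_s\|)$, so the integrability condition is necessary. If it holds, then \eqref{innov}, with these means and innovations, defines a solution.

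Under Assumption \ref{A:res}, the resonant eigenvalues do not occur in \eqref{ys}. The rest of the spectrum is compact, and $\Delta$ does not vanish on it at any date. Hence $\|y_s[v]\|_\infty\le K\|v\|_1$ uniformly in $s$.
\end{proof}

From now on, Assumptions \ref{A:w} and \ref{A:res} hold, and \eqref{ys}, without the resonant terms, defines $y_s$ for all $s$. The linear equations and \eqref{mode} give the following regularity property.
\begin{itemize}
\item[(R)] The paths $x$, $y^p$ and $y_s[v]$ are bounded by $K\|v\|_1$. Replacing $s$ by $s'$ changes them on their common interval, and changes $m^p_s$, by at most $K|s-s'|^{1/2}\|v\|$.
\end{itemize}

\subsection{The leader's problem}

Let $q_s(v)=\cC_s(x,\langle w,m\rangle,a)$, where $(m,\varphi)=y_s[v]$. Let $q_*(\bar a)=\cC_0(\E X,\langle w,\E m\rangle,\bar a)$. For a bounded symmetric matrix function $\Pi$, define
\[
F^\Pi_s(v)=q_s(v)+\int_s^T|Cx+Da|_\Pi^2\dd t,\qquad F_*^\Pi(\bar a)=q_*(\bar a)+\int_0^T|\E\xi_t|^2_\Pi\dd t .
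\]
Applying \eqref{iso} first to the cost and then to $\xi$, we obtain, for every $\Pi$,
\begin{equation}\label{id}
J(\alpha)=q_*(\bar a)+\E\int_0^Tq_s(v_s)\dd s
=F_*^\Pi(\bar a)+\E\int_0^T\big\{F_s^\Pi(v_s)-|\xi_s|_{\Pi_s}^2\big\}\dd s .
\end{equation}
The quadratic part of $F_*^\Pi$ is $F_0^\Pi(0,\cdot)$. By (R),
\begin{equation}\label{struct}
F_s^\Pi(v)=\int_s^T|a|^2_{R+D^\top\Pi D}\,\dd t+k^\Pi_s(v),
\end{equation}
where $k_s^\Pi$ is $L^1$-bounded and norm-continuous in $s$, uniformly for bounded $\Pi$.

\begin{Ass}[Uniform convexity]\label{A:conv}
There is $\delta>0$ such that $J^\hh(\alpha)\ge\delta\|\alpha\|^2$ for all $\alpha\in\cU$.
\end{Ass}

A {\it rule} is a bounded measurable family of linear maps $L_s:\R^{n_2}\to L^\infty(s,T;\R^{m_2})$.

\begin{lem}\label{L:rule}
For every rule $L$ and every $\beta\in\cU$, the equation
\begin{equation}\label{rule}
\alpha_t=\beta_t+\int_0^t(L_s\xi_s)(t)\,\dd W_s
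\end{equation}
has a unique solution $\alpha\in\cU$. It satisfies $\bar a=\E\beta$ and $a_s=\partial_s\beta+L_s\xi_s$. For homogeneous data,
\[
\sup_t\E\big[|\alpha_t-\beta_t|^2+|X_t|^2\big]\le K\|\beta\|^2,
\]
where $K$ depends on $L$ only through its bound.
\end{lem}

\begin{proof}
For homogeneous data, the second moments of $X_t$ and of the stochastic integral in \eqref{rule} are at most $K\E\int_0^t|\alpha_s|^2\dd s$. In general, this bound applies to differences. Picard iteration and Gronwall's inequality give the result.
\end{proof}

\begin{thm}[The leader's price of volatility]\label{T:limit}
Let Assumptions \ref{A:w}, \ref{A:res} and \ref{A:conv} hold. There is a unique continuous $\Pi$ such that, for all $s$, $\xi$ and $a\in L^2(s,T)$,
\begin{equation}\label{volt}
F_s^\Pi(0,a)\ge\delta\|a\|^2,\qquad|\xi|^2_{\Pi_s}=\min_{a'}F_s^\Pi(\xi,a').
\end{equation}
It satisfies $R+D^\top\Pi D\ge\delta$, and the minimizers form a rule $L$. The leader has a unique optimal control $\hat\alpha$. It solves \eqref{rule} with $\beta=\hat a:=\arg\min F_*^\Pi$, and $V=F_*^\Pi(\hat a)$.
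\end{thm}

\begin{proof}
For a rule $L$, the linear Volterra equation $|\xi|^2_{\Pi_s}=F_s^\Pi(\xi,L_s\xi)$ has a unique bounded solution $\Pi^L$.

{\it Step 1: $F_s^{\Pi^L}(0,a)\ge\delta\|a\|^2$.} Let $a$ vanish on $[0,s+\varepsilon]$. Take homogeneous data, and solve \eqref{rule} with $\beta=\varepsilon^{-1/2}(W_{s+\varepsilon}-W_s)\,a$. Then $\bar a=0$ and $v_r=(0,\varepsilon^{-1/2}a)$ for $r\in[s,s+\varepsilon]$. For all other $r$, we have $v_r=(\xi_r,L_r\xi_r)$. By \eqref{id},
\[
\frac1\varepsilon\int_s^{s+\varepsilon}F_r^{\Pi^L}(0,a)\dd r=J^\hh(\alpha)\ge\delta\|\alpha\|^2\ge\delta\|a\|^2 .
\]
Let $\varepsilon\to0$, and use the density of such $a$.

{\it Step 2: $\Pi^L\ge-K$ a.e., with $K$ independent of $L$.} Take data that are homogeneous except for an arbitrary $\sigma$. Then $J$ is a bounded quadratic form in $(\alpha,\sigma)\in\cU\times L^2$, so Assumption \ref{A:conv} gives $J\ge-K\|\sigma\|^2$. For the solution of \eqref{rule} with $\beta=0$, formula \eqref{id} gives $J=\int_0^T|\sigma|^2_{\Pi^L}\dd t$.

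{\it Step 3: iteration.} Put $L^0=0$ and $\Pi^k=\Pi^{L^k}$, and let $L_s^{k+1}\xi$ minimize $F_s^{\Pi^k}(\xi,\cdot)$. By Step 1, \eqref{struct} and Lemma \ref{L:form}, $L^{k+1}$ is bounded and $L^2$-continuous in $s$, so it is a rule. With $a=L_s^{k+1}\xi$,
\[
|\xi|^2_{\Pi^k_s-\Pi_s^{k+1}}\ \ge\ \min F_s^{\Pi^k}(\xi,\cdot)-|\xi|^2_{\Pi_s^{k+1}}=\int_s^T|Cx+Da|^2_{\Pi^k-\Pi^{k+1}}\dd t .
\]
Gronwall's inequality for the negative part of the least eigenvalue gives $\Pi^{k+1}\le\Pi^k$. By Step 2, $\Pi^k$ decreases to a bounded $\Pi$, and the $L^k$ are uniformly bounded. The last integral therefore tends to zero. Since $F_s^{\Pi^k}$ decreases to $F_s^\Pi$, the minima converge, and \eqref{volt} follows.

The maps $s\mapsto F_s^\Pi(\xi,a)$ with $|\xi|\le1$ and $\|a\|_\infty\le K$ are equicontinuous, so $\Pi$ is continuous. If $\Pi'$ also satisfies \eqref{volt}, testing each problem with the minimizer of the other gives $|\Pi_s-\Pi'_s|\le K\int_s^T|\Pi-\Pi'|\dd t$. Hence $\Pi'=\Pi$. The remaining claims follow from \eqref{id} and Lemmas \ref{L:form} and \ref{L:rule}.
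\end{proof}

Below, $\Pi$ and $L$ are those of Theorem \ref{T:limit}, and $F=F^\Pi$.

\section{Convergence and collapse of the exact value}\label{S:main}

\subsection{The threshold theorem}

\begin{Ass}[Convergence of the networks]\label{A:net}
We have $\|G_N-G\|\to0$, $x_N^f\to x^f$ and $w_N\to w$ in $L^2$, and $\sup_N\|w_N\|_\infty<\infty$.
\end{Ass}

Here $N$ may run through any infinite set of integers. Let $(\lambda_j^N,e_j^N)$ be the eigenpairs given by Lemma \ref{L:pert}, and set
\[
\iota_j^N=\langle\one,e_j^N\rangle,\qquad\mu_j^N=\langle w_N,e_j^N\rangle .
\]
Note that $\iota_j^N\to0$. Let $q_s^j(v;c)$ and $F_s^j(v;c)$ be defined as $q_s(v)$ and $F_s(v)$, with $\langle w,m\rangle$ replaced by $\langle w,m\rangle+cf_j$. Define
\begin{align}
\chi_j&=-\min_{\theta\in\R^{m_2},\ a\in L^2(s_j,T)}\big\{|\theta|^2_{R_{s_j}}+F^j_{s_j}(D_{s_j}\theta,a;1)\big\},\label{chi}\\
\nu_j&=\langle w^2,e_j^2\rangle\int_{s_j}^T|\hat Cf_j+\hat D\phi_j|^2_\Theta\,\dd t,\label{nu}\\
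\tau_j^N&=\frac{\nu_j}{N(\mu_j^N)^2}\ \text{ if }\iota_j^N\mu_j^N\ne0,\qquad\tau_j^N=+\infty\ \text{ otherwise}.\nonumber
\end{align}
The minimum in \eqref{chi} is attained, because its quadratic part is at least $\delta|\theta|^2+\delta\|a-L_{s_j}D_{s_j}\theta\|^2$. Rescaling $\psi_j$ multiplies $\chi_j$ and $\nu_j$ by the same positive factor. If the follower noise is additive, then $\nu_j=0$.

The number $\chi_j$ is the leader's best profit from a short burst of control at date $s_j$, if the followers answer the resulting noise with an additional move $f_j$. The number $\tau_j^N$ is the leading-order cost of the idiosyncratic noise that this move generates.

\begin{thm}[Convergence and collapse]\label{T:main}
Let Assumptions \ref{A:w}, \ref{A:res}, \ref{A:conv} and \ref{A:net} hold. For large $N$, the set $\cD_N$ is nonempty, and the followers' equilibrium is unique for each $\alpha\in\cD_N$.

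(1) If $\liminf_N\tau_j^N>\chi_j$ for every $j$, then $V_N\to V$. Moreover, if $\alpha^N\in\cD_N$ and $J^N(\alpha^N)-V_N\to0$, then $\alpha^N\to\hat\alpha$ in $\cU$.

(2) Suppose that $\limsup_N\tau_j^N<\chi_j$ for some $j$, and that either $\nu_j>0$ or the follower noise is additive. Then $V_N=-\infty$ for all large $N$.
\end{thm}

\subsection{Proof of the threshold theorem}

The four assumptions hold throughout this subsection, and $N$ is large. All terms $o(1)$ and $O(\cdot)$ are uniform in $s$, $v$ and $\alpha$.

In a fixed neighborhood of $s_j$, the function $\Delta(\cdot,\lambda_j^N)$ is strictly monotone and has one zero $s_j^N$. We have $s_j^N\to s_j$, and in this neighborhood
\begin{equation}\label{trans}
|\Delta(s,\lambda_j^N)|\ge K^{-1}|s-s_j^N| .
\end{equation}
By Lemma \ref{L:pert} and compactness, the pairs $(s_j^N,\lambda_j^N)$ are the only resonances of $G_N$. Propositions \ref{P:red} and \ref{P:fol} therefore give uniqueness of the equilibrium.

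Denote \eqref{ys} for $G_N$ by $y_s^N[v]=(m^N,\varphi^N)$. By \eqref{JN} and \eqref{iso}, both identities in \eqref{id} hold for $J^N$ on $\cD_N$, with $q_s$ replaced by
\[
q_s^N(v)=\cC_s(x,\langle w_N,m^N\rangle,a)+\rho_s(v),\quad
\rho_s(v)=\frac1N\int_s^T\!\!\int_Iw_N^2|\hat Cm^N+\hat D\varphi^N+\hat\sigma^\hh(x,a)|_\Theta^2\,\dd u\,\dd t,
\]
and with $q_*$ replaced by the value $q_*^N$ of \eqref{JN} at the means.

Define the windows
\[
\cW_j=[s_j-\eta_N,s_j+\eta_N],\quad\cW=\bigcup_j\cW_j,\quad
\eta_N^2=\frac1N+\sum_j\big(|\iota_j^N|+|s_j^N-s_j|\big)\to0 .
\]
The matrix $\adj U_{\lambda_j^N}(s_j^N)$ has rank one and converges. We write it as $r_j^Nl_j^{N\top}$ with $r_j^N\to r_j$ and $l_j^N\to l_j$. For $s\in\cW_j\setminus\{s_j^N\}$, with $m^p$ computed at $(s,\lambda_j^N)$, put
\begin{equation}\label{gamma}
\ell_s^N(v)=-l_j^{N\top}m^p_s,\qquad\gamma_s(v)=\frac{\iota_j^N\ell_s^N(v)}{\Delta(s,\lambda_j^N)},\qquad c_s(v)=\mu_j^N\gamma_s(v).
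\end{equation}
By (R) and continuity in $\lambda$,
\begin{equation}\label{ell}
|\ell_s^N(v)|\le K\|v\|_1,\qquad\ell_s^N(v)=\ell_j(v)+o(1)\|v\|,\qquad s\in\cW_j .
\end{equation}

\begin{prp}[Expansion of the finite cost]\label{P:exp}
A control belongs to $\cD_N$ if and only if $\E\int_\cW\gamma_s(v_s)^2\dd s<\infty$. Moreover, with $\gamma=\gamma_s(v)$ and $c=c_s(v)$,
\begin{align*}
q_*^N(\bar a)&=q_*(\bar a)+o(1)(1+\|\bar a\|^2),\\
q_s^N(v)&=q_s(v)+o(1)\|v\|^2,&&s\notin\cW,\\
q_s^N(v)&=q_s^j(v;c)+\rho_s(v)+o(1)(\|v\|^2+c^2),&&s\in\cW_j,\\
\sqrt{N\rho_s(v)}&=(\sqrt{\nu_j}+o(1))|\gamma|+O(\|v\|),&&s\in\cW_j .
\end{align*}
If the follower noise is additive, then $\rho_s(v)\le K\|v\|^2/N$.
\end{prp}

\begin{proof}
Choose a continuous cut-off function $\Gamma$ that equals $1$ near the nonresonant part of $\spec G$ and is supported where $\Delta(\cdot,\lambda)$ has no zero. The functions $\lambda\mapsto\Gamma(\lambda)(\cY_{s,\lambda}v)(t)$ with $\|v\|_1\le1$ are bounded and equicontinuous. By Lemma \ref{L:pert},
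\[
y_s^N[v]=y_s[v]+\sum\iota_j^Ne_j^N\,\cY_{s,\lambda_j^N}v+o(1)\|v\|
\]
in the supremum norm, where each resonant eigenvalue is counted once.

Away from the resonance dates of $\lambda_j$, we have $\cY_{s,\lambda_j^N}v=O(\|v\|)$. Near $s_j$, we have $\adj U_{\lambda_j^N}(s)=r_j^Nl_j^{N\top}+O(|s-s_j^N|)$. So \eqref{mode} and \eqref{trans} give
\[
\cY_{s,\lambda_j^N}v=\frac{\ell_s^N(v)}{\Delta(s,\lambda_j^N)}\,\psi_j^N+O(\|v\|),\qquad\psi_j^N:=Y_{\lambda_j^N}r_j^N\to\psi_j,
\]
with $\ell_s^N$ given by the formula in \eqref{gamma}. Outside $\cW_j$, the ratio $|\iota_j^N/\Delta|$ is at most $K\eta_N$ in this neighborhood. Hence
\begin{equation}\label{yN}
y_s^N[v]=y_s[v]+\sum_j\mathbf 1_{\{s\in\cW_j\}}\,\gamma_s(v)\,e_j^N\psi_j^N+o(1)\|v\| .
\end{equation}
The description of $\cD_N$ now follows from Proposition \ref{P:fol}. Pairing \eqref{yN} with $w_N$ gives the expansions of $q_s^N$. The estimate of $\sqrt{N\rho_s}$ follows from the triangle inequality, since $\Theta\ge0$, the $w_N$ are bounded, and $\langle w_N^2,(e_j^N)^2\rangle\to\langle w^2,e_j^2\rangle$. For additive noise, $\hat C$ and $\hat D$ vanish.

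Finally, $\Delta(0,\cdot)$ has no zero near $\spec G$. The means are thus obtained by applying to $\one$ and $x_N^f$ functions of $G_N$ that are continuous near $\spec G$ and affine in $\bar a$. Lemma \ref{L:pert} gives the expansion of $q_*^N$.
\end{proof}

The next proposition shows that the leader can prescribe the forcing of the resonant modes.

\begin{prp}[Steering]\label{P:steer}
Let $(\Lambda_N\alpha)_s=\ell_s^N(v_s)$ for $s\in\cW$. For every $\alpha\in\cU$ and $z\in L^2_{\mathbb F}(\cW;\R)$, there is $\alpha'\in\cU$ such that
\[
\Lambda_N\alpha'=z,\qquad\|\alpha'-\alpha\|\le K\|z-\Lambda_N\alpha\| .
\]
\end{prp}

\begin{proof}
The map $\Lambda_N$ is affine, so it suffices to find a uniformly bounded right inverse of its linear part $\Lambda_N^\hh$. By Assumption \ref{A:res}(3) and density, there is $v^j=(D_{s_j}\theta^j,a^j)$ with $\ell_j(v^j)=1$, where $a^j$ is bounded and vanishes on a neighborhood of $[0,s_j]$. For $z$ supported in $\cW_j$, define the adapted control
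\begin{equation}\label{burst}
(\mathcal Bz)_t=\theta^jz_t+a^j(t)\int_{\cW_j}z_s\dd W_s .
\end{equation}
Then $\|\mathcal Bz\|\le K\|z\|$. For homogeneous data, its pair $v_s$ satisfies
\[
v_s-z_sv^j=\Big((D_s-D_{s_j})\theta^jz_s+C_sX_s+D_sa^j(s)\!\int_{\cW_j}\!z\,\dd W,\ \ \theta^j\partial_sz\Big).
\]
The first term is $o(1)|z_s|$. The next two have second moments at most $K\|z\|^2$ for each $s$, and the length of $\cW$ tends to zero. Since $\partial_sz$ is supported in $\cW_j$, we also have $\E\int_0^T\|\partial_sz\|_{L^1}^2\dd s\le2\eta_N\|z\|^2$. Thus
\[
\E\int_\cW\|v_s-z_sv^j\|_1^2\,\dd s=o(1)\|z\|^2 .
\]
Extend $\mathcal B$ linearly over the windows. By \eqref{ell}, $\|\Lambda_N^\hh\mathcal B-\mathrm{Id}\|\to0$. The required right inverse is $\mathcal B(\Lambda_N^\hh\mathcal B)^{-1}$.
\end{proof}

\begin{remark}
Taking $z=0$ shows that every control is a limit of controls in $\cD_N$. Taking $z=1$ shows that $\cD_N\ne\cU$ as soon as some $\iota_j^N\ne0$. The restriction to $\cD_N$ in the definition of $V_N$ is therefore needed.
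\end{remark}

\begin{prp}[Upper bound]\label{P:up}
The set $\cD_N$ is nonempty, and $\limsup_NV_N\le V$.
\end{prp}

\begin{proof}
By \eqref{ell} and $\eta_N\to0$, we have $\|\Lambda_N\hat\alpha\|\to0$. Proposition \ref{P:steer} gives $\alpha^N\to\hat\alpha$ with $\Lambda_N\alpha^N=0$. For these controls $\gamma=c=0$. By Proposition \ref{P:exp}, $\alpha^N\in\cD_N$ and $J^N(\alpha^N)=J(\alpha^N)+o(1)\to V$.
\end{proof}

\begin{prp}[Lower bound]\label{P:low}
If $\liminf_N\tau_j^N>\chi_j$ for every $j$, then there is $\delta_0>0$ such that
\[
J^N(\alpha)\ge V+\delta_0\|\alpha-\hat\alpha\|^2-o(1),\qquad\alpha\in\cD_N .
\]
\end{prp}

\begin{proof}
Fix real numbers with $\chi_j<\tau_j<\tau_j'<\liminf_N\tau_j^N$.

{\it Step 1: the noise term.} We claim that, for $s\in\cW_j$ and $c=c_s(v)$,
\begin{equation}\label{rho}
\rho_s(v)\ge\tau_j'c^2-o(1)\|v\|^2 .
\end{equation}
This is trivial if $c=0$ or $\tau_j'\le0$. Otherwise $0<\tau_j^N<\infty$, so $\nu_j>0$. Proposition \ref{P:exp} then gives $\sqrt{\rho_s(v)}\ge(1-o(1))(\tau_j^N)^{1/2}|c|-KN^{-1/2}\|v\|$, and Young's inequality gives \eqref{rho}.

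{\it Step 2: a lower price of volatility in the windows.} Put
\[
\Psi_s(\xi,c)=\min_aF_s^j(\xi,a;c)+\tau_jc^2 .
\]
Lemma \ref{L:form} applies with the parameter $(\xi,c)$. As in Theorem \ref{T:limit}, $\Psi_s$ is a quadratic form that is continuous in $s$. Consider the form
\[
(\theta,c)\mapsto|\theta|^2_{R_s}+\Psi_s(D_s\theta,c).
\]
It is at least $\delta|\theta|^2$ when $c=0$. At $s=s_j$, its minimum over $\theta$ is $(\tau_j-\chi_j)c^2$. It is therefore positive definite, uniformly for $s$ near $s_j$.

In particular, $\Psi_s(0,1)>0$, so $F_s^j(\xi,a;c)+\tau_jc^2$ is uniformly convex in $(a,c)$. Denote its minimum by $|\xi|^2_{\Pi_s^\flat}$, and the minimizing $a$ by $L_s^\flat\xi$. Then $\|L_s^\flat\xi\|_\infty\le K|\xi|$, and for some $\delta'\in(0,\delta]$,
\begin{equation}\label{flat}
R_s+D_s^\top\Pi_s^\flat D_s\ge\delta',\qquad F_s^j(\xi,a;c)+\tau_jc^2\ge|\xi|^2_{\Pi_s^\flat}+\delta'\|a-L_s^\flat\xi\|^2 .
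\end{equation}
Let $(\Pi^N,L^N)$ equal $(\Pi^\flat,L^\flat)$ on each window, and $(\Pi,L)$ elsewhere. Let $F_s^N,F_*^N$ be built from $q_s^N,q_*^N$ and $\Pi^N$ as in Section \ref{S:lim}.

{\it Step 3: splitting the control.} For $v=(\xi,a)$, write $a=a'+a''$, where $a''$ is the restriction of $a$ to $\cW$. Then $\|a''\|_{L^1}=o(1)\|a\|$. Removing $a''$ from an $L^1$-bounded form in $(v,c)$ thus costs $o(1)(\|v\|^2+c^2)$. Replacing $\Pi^N$ by $\Pi$ in the terms $|Cx|^2_{\Pi^N}$ and $(Cx)^\top\Pi^NDa'$ costs $o(1)\|v\|^2$. For $s\in\cW_j$, Proposition \ref{P:exp}, \eqref{struct} and \eqref{rho} therefore give
\[
F_s^N(v)\ge F_s^j(\xi,a';c)+\tau_j'c^2+\int_s^T|a''|^2_{R+D^\top\Pi^ND}\,\dd t-o(1)(\|v\|^2+c^2).
\]
The term $o(1)c^2$ is absorbed by $(\tau_j'-\tau_j)c^2$. By \eqref{flat},
\begin{equation}\label{sub}
F_s^N(v)\ge|\xi|^2_{\Pi_s^N}+\frac{\delta'}2\|a-L_s^N\xi\|^2-o(1)\|v\|^2 .
\end{equation}
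For $s\notin\cW$, the same argument with $c=0$ and \eqref{volt} gives \eqref{sub}. The linear part of $F_*$ is bounded by $K\|\bar a\|_{L^1}$, so the splitting also gives
\[
F_*^N(\bar a)\ge V+\frac{\delta'}2\|\bar a-\hat a\|^2-o(1)(1+\|\bar a\|^2).
\]
Inserting these bounds into \eqref{id}, we obtain
\begin{equation}\label{low}
J^N(\alpha)\ge V+\frac{\delta'}2\Big(\|\bar a-\hat a\|^2+\E\int_0^T\|a_s-L_s^N\xi_s\|^2\dd s\Big)-o(1)(1+\|\alpha\|^2).
\end{equation}

{\it Step 4: absorbing the error.} Let $\hat\xi$ correspond to $\hat\alpha$. The difference $\alpha-\hat\alpha$ solves \eqref{rule} with homogeneous data and the rule $L^N$. Its $\beta$ has mean $\bar a-\hat a$ and innovations $a_s-L_s^N\xi_s+(L_s^N-L_s)\hat\xi_s$. The last term is supported in $\cW$, so it tends to zero in $L^2$. By Lemma \ref{L:rule}, the bracket in \eqref{low} is at least $K^{-1}\|\alpha-\hat\alpha\|^2-o(1)$. Since $\|\alpha\|^2\le2\|\alpha-\hat\alpha\|^2+2\|\hat\alpha\|^2$, the result follows.
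\end{proof}

\begin{prp}[Collapse]\label{P:col}
Under the hypotheses of Theorem \ref{T:main}(2), $V_N=-\infty$ for all large $N$.
\end{prp}

\begin{proof}
Here $\tau_j^N$ is bounded, so $\iota_j^N\mu_j^N\ne0$. By \eqref{chi} and density, choose $v^*=(D_{s_j}\theta,a)$, with $a$ bounded and vanishing on a neighborhood of $[0,s_j]$, such that
\begin{equation}\label{neg}
|\theta|^2_{R_{s_j}}+F^j_{s_j}(v^*;1)+\limsup_N\tau_j^N<0 .
\end{equation}

{\it Step 1: the dates.} Put $\varkappa_s=\Delta(s,\lambda_j^N)/(\iota_j^N\mu_j^N)$. By \eqref{trans} and $|\iota_j^N\mu_j^N|\le K\eta_N^2$, the range of $\varkappa$ on $\cW_j$ eventually contains any given bounded interval. Hence
\[
E_N=\{s\in\cW_j:|\varkappa_s-\ell_j(v^*)|\le1/N\}
\]
has positive length. Let $z=|E_N|^{-1/2}\mathbf 1_{E_N}$. Then $\|z\|=1$ and $\|z\|_{L^1}\to0$.

{\it Step 2: a burst of control.} Take homogeneous data. Let $\alpha$ solve \eqref{rule} with
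\[
\beta_t=\theta z_t+a(t)\int_{E_N}z_s\dd W_s,
\]
and with the rule that equals $0$ on $E_N$ and $L$ elsewhere. Then $\bar a=\theta z$. We have $a_s=z_sa$ on $E_N$, and $a_s=L_s\xi_s$ elsewhere. By Lemma \ref{L:rule}, $\|\alpha\|\le K$ and $\sup_s\E|\xi_s-D_s\theta z_s|^2\le K$. Consequently
\begin{equation}\label{conc}
\E\int_\cW\|v_s-z_sv^*\|^2\dd s\to0 .
\end{equation}
The last integrand in \eqref{id} vanishes outside $E_N$. Using \eqref{struct} for the mean and \eqref{conc} on $E_N$, with all matrices evaluated at $s_j$, we get
\begin{equation}\label{Jh}
J^\hh(\alpha)\to|\theta|^2_{R+D^\top\Pi D}+F_{s_j}(v^*)-|D\theta|^2_\Pi=|\theta|^2_R+F_{s_j}(v^*).
\end{equation}

{\it Step 3: tuning the resonance.} By \eqref{ell}, \eqref{conc} and the choice of $E_N$, we have $\|\Lambda_N^\hh\alpha-\varkappa z\|\to0$. Proposition \ref{P:steer} gives $\alpha'$ with $\Lambda_N^\hh\alpha'=\varkappa z$ and $\|\alpha'-\alpha\|\to0$. So \eqref{conc} and \eqref{Jh} also hold for $\alpha'$ and its pairs $v'_s$. By \eqref{gamma}, a.e.\ on $\cW$,
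\[
c_s(v_s')=z_s,\qquad\gamma_s(v_s')=z_s/\mu_j^N .
\]
Thus $\alpha'$ admits an equilibrium for homogeneous data. Proposition \ref{P:exp} gives $\E\int_\cW\rho_s(v'_s)\dd s=\tau_j^N+o(1)$, both when $\nu_j>0$ and when the noise is additive. It also gives
\begin{align*}
J^{N,\hh}(\alpha')&=J^\hh(\alpha')+\E\int_{E_N}\big\{q_s^j(v_s';z_s)-q_s(v_s')\big\}\dd s+\tau_j^N+o(1)\\
&=|\theta|^2_{R_{s_j}}+F^j_{s_j}(v^*;1)+\tau_j^N+o(1).
\end{align*}
The second line uses \eqref{conc}, \eqref{Jh} and the continuity in $s$ of the quadratic form $q_s^j-q_s=F_s^j-F_s$. By \eqref{neg}, $J^{N,\hh}(\alpha')<0$ for large $N$.

Return to the original data and take $\alpha^0\in\cD_N$. By linearity, $\alpha^0+t\alpha'\in\cD_N$ for all $t\in\R$. Its cost is a quadratic polynomial in $t$ with leading coefficient $J^{N,\hh}(\alpha')<0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
Uniqueness was shown after \eqref{trans}, and $\cD_N\ne\emptyset$ by Proposition \ref{P:up}. Propositions \ref{P:up} and \ref{P:low} give part (1), and Proposition \ref{P:col} gives part (2).
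\end{proof}

\section{Special cases}\label{S:spec}

\subsection{Definite control weights}

\begin{prp}
Let Assumptions \ref{A:w}, \ref{A:res}, \ref{A:conv} and \ref{A:net} hold. If $R\ge0$, then $\chi_j\le0$ for all $j$, so case (2) of Theorem \ref{T:main} cannot occur. If $R\gg0$ and $\cC_{s_j}(0,f_j,0)>0$ for all $j$, then $V_N\to V$.
\end{prp}

\begin{proof}
If $R\ge0$, then $J\ge0$, and Step 2 of the proof of Theorem \ref{T:limit} gives $\Pi\ge0$. The expression minimized in \eqref{chi} is then nonnegative. If $R\gg0$, it can vanish only at $(\theta,a)=0$, where it equals $\cC_{s_j}(0,f_j,0)$. So $\chi_j<0\le\tau_j^N$, and Theorem \ref{T:main}(1) applies.
\end{proof}

Thus the values can converge beyond the blow-up time of the followers' Riccati equation. The collapse of Theorem \ref{T:main} requires a control weight with a negative direction.

\subsection{Sampled networks}

Let $u_1<\dots<u_N$ be the ordered values of $N$ independent uniform points of $I$. Given these points, join $i\ne k$ with probability $G(u_i,u_k)$, independently over pairs. The game is played on the realized graph, with deterministic initial states $x_N^f\to x^f$ in $L^2$. The value $V_N$ is now a random variable.

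\begin{thm}[Probability of collapse]\label{T:random}
Let Assumptions \ref{A:w}, \ref{A:res} and \ref{A:conv} hold. Suppose that $G\one=d\one$ and $w_N=w=\one$.

(1) Suppose that $\nu_j>0$ for all $j$. Let $Z_\lambda$ be independent standard normal variables, indexed by the resonant eigenvalues, and put
\[
p_*=\mathbb P\big(\chi_j\lambda_j^2Z_{\lambda_j}^2>\nu_j(d-\lambda_j)^2\ \text{for some }j\big).
\]
Then $\mathbb P(V_N=-\infty)\to p_*$, and $\mathbb P(|V_N-V|\le\varepsilon)\to1-p_*$ for every $\varepsilon>0$. We have $0<p_*<1$ if and only if some $\chi_j>0$.

(2) If the follower noise is additive and some $\chi_j>0$, then $\mathbb P(V_N=-\infty)\to1$.
\end{thm}

\begin{proof}
{\it Step 1: convergence of the networks.} For $f\in L^2(I)$, let $\tilde f_N$ be the step function with values $f(u_i)$. Then $\tilde f_N\to f$ in $L^2$, in probability. This is clear for continuous $f$, and extends by density because $\E\|\tilde f_N\|^2=\|f\|^2$. The same argument applies to the step kernel $\tilde G_N$ with values $G(u_i,u_k)$ and zero diagonal. Conditional independence of the edges gives $\E\operatorname{tr}(G_N-\tilde G_N)^4=O(1/N)$. Hence $\|G_N-G\|\to0$ in probability.

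{\it Step 2: the overlaps.} Drop the index $j$. Since $\lambda$ is simple and $e\perp\one$, we have $\lambda\ne d$. The function $e=Ge/\lambda$ is bounded. Before the points are ordered, each degree is binomial with parameters $(N-1,d)$, so $\E\|(G_N-d)\one\|^2=O(1/N)$. Since $\|e^N-\tilde e_N\|\to0$ in probability,
\[
(\lambda^N-d)\,\iota^N=\langle e^N,(G_N-d)\one\rangle=\frac1{N^2}\sum_{i\ne k}e(u_i)(G_N^{ik}-d)+o_{\mathbb P}(N^{-1/2}).
\]
The sum is invariant under relabeling, so we may take the $u_i$ independent. The variables
\[
T_{ik}=e(u_i)(G_N^{ik}-d)-\lambda e(u_k)
\]
are centered given $u_i$, and also given $u_k$. Those belonging to different unordered pairs are therefore uncorrelated, and $N^{-2}\sum T_{ik}=O_{\mathbb P}(1/N)$. This Hoeffding projection gives
\[
\sqrt N\,\iota^N=\frac{\lambda}{\lambda-d}\,\frac1{\sqrt N}\sum_ke(u_k)+o_{\mathbb P}(1).
\]
The eigenfunctions of distinct resonant eigenvalues are centered and orthonormal. By the central limit theorem, $\sqrt N\iota_j^N\to\lambda_jZ_{\lambda_j}/(\lambda_j-d)$ jointly in law. Also $\mu_j^N=\iota_j^N$. In case (1), the $\tau_j^N$ thus converge jointly in law to the atomless variables $\nu_j(d-\lambda_j)^2/(\lambda_jZ_{\lambda_j})^2$. In case (2), $\mathbb P(\tau_j^N=0)\to1$.

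{\it Step 3: conclusion.} Fix $\varepsilon,\varepsilon'>0$. There is $\eta>0$ such that every graph with $N\ge1/\eta$ and $\|G_N-G\|\le\eta$ has the following two properties. If $\tau_j^N\ge\chi_j+\varepsilon'$ for all $j$, then $|V_N-V|\le\varepsilon$. If $\tau_j^N\le\chi_j-\varepsilon'$ for some $j$, then $V_N=-\infty$. Indeed, a sequence of exceptions would have a subsequence contradicting Theorem \ref{T:main}. Let $N\to\infty$, and then $\varepsilon'\to0$.
\end{proof}

\section{An explicit example}\label{S:ex}

Let all states and controls be scalar, $T=3$ and $w_N=w=\one$, with zero initial states. Let $G$ be the complete bipartite graphon with two equal sides. Its nonzero eigenvalues are $d=1/2$ and $-1/2$, and the latter has the eigenfunction $e=\pm1$. The leader has dynamics and cost
\[
\dd X_t=(1+\alpha_t)\dd W_t,\qquad\E\Big[-\frac13\int_0^T\alpha_t^2\dd t+(X_T-\upsilon_T^0)^2\Big].
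\]
Follower $i$ has the terminal cost $(X_T^i+3\upsilon_T^i-X_T)^2$, which has the same form as in the formation example of \cite[Section 7]{CS2}. We compare two kinds of follower noise:
\begin{itemize}
\item[(a)] $\dd X^i=\alpha^i\dd t+\dd W^i$, with running cost $|\alpha^i|^2$;
\item[(b)] $\dd X^i=\alpha^i\dd t+\alpha^i\dd W^i$, with no running cost.
\end{itemize}

\begin{prp}
In both cases, the limiting game has a unique Stackelberg-Nash equilibrium.

(1) In case (a), $V_N\to V$ on the graphs $K_{n,n}$. If one edge is added to $K_{n,n}$, then $V_N=-\infty$ for all large $n$.

(2) In case (b), consider $K_{N_1,N_2}$ with $N=N_1+N_2$ and $(N_1-N_2)^2/N\to t\in[0,\infty)$. Then $V_N\to V$ if $t<2/3$, and $V_N=-\infty$ for all large $N$ if $t>2/3$. For sampled networks,
\[
\mathbb P(V_N=-\infty)\to\mathbb P(Z^2>2/3)\approx0.41,\qquad Z\sim\mathcal N(0,1).
\]
\end{prp}

\begin{proof}
The Riccati equation is $\dot P=P^2/\hat R$ with $P_T=1$. In case (a), $\hat R=1$ and $P_t=(1+T-t)^{-1}$. In case (b), $\hat R_t=P_t=e^{t-T}$. Put $\kappa_s=\int_s^T\hat R^{-1}\dd t$, which equals $T-s$ and $e^{T-s}-1$, respectively.

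In the mode $\lambda$ of \eqref{bvp}, we have $x\equiv\xi$. The quantity $p=Pm+\varphi$ is constant, $\dot m=-p/\hat R$, and $p=(1+3\lambda)m_T-\xi$. Hence
\[
\Delta(s,\lambda)=1+(1+3\lambda)\kappa_s,\qquad m_T=\frac{\kappa_s\xi}{\Delta(s,\lambda)} .
\]
The only resonance has $\lambda_1=-1/2$ and $\kappa_{s_1}=2$. With $r_1=l_1=1$, we get $f_1(T)=1$ and $\ell_1(\xi,a)=2\xi$. So Assumption \ref{A:res} holds. Next,
\[
q_s(\xi,a)=\omega_s^2\xi^2-\tfrac13\|a\|^2,\qquad\omega_s=\frac{2+3\kappa_s}{2+5\kappa_s}>\frac35 .
\]
Therefore $J^\hh(\alpha)=\E\int_0^T(\omega_s^2-\frac13)\alpha_s^2\dd s\ge\frac2{75}\|\alpha\|^2$. Theorem \ref{T:limit} applies, with $\Pi=\omega^2$. Since $\omega_{s_1}=2/3$,
\[
\chi_1=-\min_\theta\big\{-\tfrac13\theta^2+(\tfrac23\theta-1)^2\big\}=3 .
\]

(1) On $K_{n,n}$, we have $\iota^N=0$, so $\tau^N=\infty$. Now add the edge $\{1,2\}$ inside the first side. Let $\mathsf e$ be the vector of values of $e^N$, and let $\mathsf a=N\lambda^N<0$ be its adjacency eigenvalue. Summing the eigenvalue equations over all vertices, and then over $\{1,2\}$, gives
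\[
(\mathsf a-n)\sum_i\mathsf e_i=\mathsf e_1+\mathsf e_2,\qquad(\mathsf a-1)(\mathsf e_1+\mathsf e_2)=2\sum_{i>n}\mathsf e_i .
\]
The last sum is nonzero for large $n$, because $e^N\to e$. So $\iota^N=\mu^N\ne0$, and $\tau^N=0<\chi_1$.

(2) Here $\hat A=\hat C=-1$, so $\Theta=P$. The resonant solution has $p=-1/2$, and $\hat Cf_1+\hat D\phi_1=-p/P$. Thus $\nu_1=\kappa_{s_1}/4=1/2$. On $K_{N_1,N_2}$, we have $\iota^N=\mu^N=(\sqrt{N_1}-\sqrt{N_2})/\sqrt{2N}$, up to sign. Hence $N(\mu^N)^2\to t/4$ and $\tau^N\to2/t$. Theorems \ref{T:main} and \ref{T:random} give the claims.
\end{proof}

\begin{remark}
The collapse in case (a) can also be seen directly. On a finite network,
\[
J^{N,\hh}(\alpha)=\E\int_0^T\big((\omega_s^N)^2-\tfrac13\big)\alpha_s^2\,\dd s,\qquad
\omega_s^N=1-\kappa_s\big\langle\one,(1+\kappa_s+3\kappa_sG_N)^{-1}\one\big\rangle .
\]
The added edge gives $\omega^N$ a pole with a small residue, and hence a zero next to the pole. Near that zero, the followers' average absorbs almost all of the leader's noise, while the leader keeps the reward $\alpha^2/3$. The graphs in (1) also satisfy the stronger convergence condition of \cite[Assumption 5.2]{CS2}.
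\end{remark}

\section{Conclusion}\label{S:con}

Uniform convexity and unique solvability of a leader-follower graphon game do not guarantee that the leader's problem on a large network is bounded below. For interactions through the costs and nondegenerate hidden resonances, Theorem \ref{T:main} separates convergence from collapse by comparing $\tau_j^N$ with $\chi_j$. When $\nu_j>0$ and $\chi_j>0$, this comparison depends on an overlap of order $N^{-1/2}$, which the graphon does not record.

We have not treated the borderline case $\tau_j^N\to\chi_j$, collapse when $\nu_j=0$ although the noise is not additive, or degenerate resonances. Aggregates in the dynamics and centralized follower strategies also remain open, since Proposition \ref{P:red} does not apply to them.

\end{document}
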